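\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A Sharp Worst-case Threshold for Computing the Empirical Likelihood of $U$-structure Equations under Small Leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameters such as the Gini index and the Gini correlations solve estimating equations with $U$-statistic structure. Their empirical likelihood (EL) is a nonconvex program, which is believed to be hard and is usually replaced by the jackknife empirical likelihood (JEL). In this paper, we determine where the difficulty begins. Let $\rho$ be the size of the studentized estimating function times the studentized curvature of the constraint. For data in which every observation has small leverage, the worst-case threshold is $\rho=3/8$. Below it, the sequential linearization of Wood, Do and Broom converges geometrically to the unique global optimum and gives the EL ratio in polynomial time. If $\rho$ may exceed $3/8$ by any fixed amount, computing the log-likelihood ratio with error below $1/n$ is NP-hard for every kernel order $k\ge2$. For $k\ge3$, the exponential time hypothesis rules out even a small constant error. For random samples and a non-degenerate square integrable kernel, $\rho$ and the leverage tend to zero at the true parameter. The $m$th linearization is then within $O_p(n^{1/2-m})$ of the exact ratio and satisfies Wilks' theorem. The kernel need not be smooth in the observations.

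\vskip.2cm
\noindent{\bf Keywords:} Empirical likelihood; Jackknife; $U$-statistic structure equations; Sequential linearization; Computational complexity
\end{abstract}

\section{Introduction}

Owen (\cite{Owen88}, \cite{Owen90}) introduced the empirical likelihood (EL) to obtain likelihood ratio confidence regions without a parametric model. For a mean, the EL is a convex program. For a $U$-statistic of order $k$, the constraint is a polynomial of degree $k$ in the $n$ probability masses, and convexity is lost. Wood, Do and Broom (\cite{WDB}) suggested linearizing the constraint repeatedly. They indicated an error of order $n^{-m/2}$ after $m$ steps in regular problems, but did not establish Wilks' theorem for $U$-statistics. Jing, Yuan and Zhou (\cite{JYZ}) avoided the nonlinear constraint by applying the EL to jackknife pseudo-values. Their jackknife empirical likelihood (JEL) was carried over to estimating equations with $U$-statistic structure by Li, Xu and Zhou (\cite{LXZ}), and was given depth-based weights by Sang, Dang and Zhao (\cite{SDZ}). The last paper recalls the question left by \cite{WDB} and closes by asking for cheaper ways to compute profile likelihoods of this type.

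This line of work rests on the premise that the exact EL is too hard to compute. Limit laws of the exact EL are known for broad classes of nonlinear functionals; see Bertail (\cite{Bertail}), Duchi, Glynn and Namkoong (\cite{DGN}) and Namkoong (\cite{Namkoong}). A limit law, however, does not say whether the global optimum can be found for a given data set. We are not aware of an earlier proof that the problem is hard, or of a sharp condition under which it is easy.

In this paper, we give both. We attach to the data a nonlinearity index $\rho$ and a leverage $\eta$. When $\rho<3/8$ and $\eta$ is small enough, the algorithm of \cite{WDB}, started at equal weights and run without damping, converges geometrically to the global optimum. When $\rho$ is allowed to be slightly larger than $3/8$, it is NP-hard to decide whether a parameter value lies in the EL confidence region, however small $\eta$ is. So, at small leverage and unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a better worst-case range in $\rho$ than sequential linearization. Random samples with a non-degenerate square integrable kernel fall far inside this range at the true parameter. There the JEL is essentially the first step of the algorithm, and each further step reduces the error bound by a factor of order $n$.

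Several ideas come from elsewhere. With a Euclidean objective, the iteration is that of Hasofer and Lind (\cite{HL}) and Rackwitz and Fiessler (\cite{RF}). Our potential function uses the majorant of the Newton--Kantorovich theorem (\cite{Ortega}). The value $3/8$ is where the Kantorovich radius reaches the radius of hidden convexity found by Polyak (\cite{Polyak}). The hard data sets start from the so-called hard case of the trust region problem (\cite{MS}), which has a sphere of solutions. The skewness term of the log-likelihood turns the choice of a point on that sphere into the cubic maximization problem of Nesterov (\cite{Nesterov}).

The paper proceeds as follows. Section 2 defines the algorithm and the index, and states the results. Section 3 works out three examples, and Section 4 concludes. The proofs are in the Appendix.

\section{Methodology}

\subsection{EL with $U$-statistic structure equations}

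Let $X_1,\dots,X_n$ be the observations, and let $H(x_1,\dots,x_k;\theta)\in\R^r$ be symmetric in the $x$'s, where $2\le k<n$. Fix $\theta$, and write $H_I$ for the value of the kernel at the observations indexed by a $k$-subset $I$. We write probability masses as $p_i=(1+u_i)/n$, with $u$ in $\U=\{u\in\R^n:\sum_iu_i=0\}$. The reweighted $U$-statistic is
\[
W(u)=\binom nk^{-1}\sum_{|I|=k}H_I\prod_{i\in I}(1+u_i),
\]
and the exact empirical log-likelihood ratio at $\theta$ is
\begin{equation}\label{el}
\ell=\inf\Big\{-2\sum_{i=1}^n\log(1+u_i):\ u\in\U,\ \min_iu_i>-1,\ W(u)=0\Big\}.
\end{equation}
The confidence region with critical value $c$ consists of those $\theta$ for which $\ell\le c$.

\begin{example}[Gini index and Gini correlation]\label{gini}
The Gini index corresponds to the kernel $\theta(x_1+x_2)-|x_1-x_2|$. The Gini correlation of $X$ with $Y$ corresponds to $\theta|x_1-x_2|-(x_1-x_2)\,\mathrm{sign}(y_1-y_2)$; see \cite{SDZ}. Neither kernel is smooth in the observations, but $W$ is always a polynomial in $u$.
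\end{example}

\subsection{Sequential linearization and the nonlinearity index}

Let $G(u)$ be the derivative of $W$ on $\U$. It is the $r\times n$ matrix with columns $G_i(u)=\partial_iW(u)-n^{-1}\sum_j\partial_jW(u)$.

\begin{definition}[Sequential linearization, \cite{WDB}]\label{alg}
Put $u^0=0$. Given $u^m$, let $u^{m+1}$ minimize $-2\sum_i\log(1+v_i)$ over $v\in\U$ subject to
\[
W(u^m)+G(u^m)(v-u^m)=0,
\]
and let $\ell_{m+1}$ be the minimum.
\end{definition}

\begin{remark}
Each step is an ordinary EL for the mean of the values $W(u^m)-G(u^m)u^m+nG_i(u^m)$. The jackknife pseudo-values are
\begin{equation}\label{pseudo}
\hat V_i=W(0)+\frac{n-1}{n-k}\,nG_i(0).
\end{equation}
Apart from the factor $(n-1)/(n-k)$, the first step is therefore the JEL. Like the JEL, each step needs one pass through the kernel values.
\end{remark}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a linear or multilinear map.

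\begin{definition}\label{index}
Suppose that $S=G(0)G(0)^T$ is nonsingular. Regard $f=S^{-1/2}W$ as a function on $\U$, with derivative $J=S^{-1/2}G$, whose columns are $J_i$. Put
\[
t=|f(0)|,\qquad \B=\{u\in\U:|u|\le2t+2t^2\},\qquad \kappa=\sup_{u\in\B}\|D^2f(u)\|.
\]
The nonlinearity index and the leverage of the data are
\[
\rho=t\kappa,\qquad \eta=t\sup_{u\in\B}\max_i|J_i(u)|.
\]
\end{definition}

\begin{remark}
The matrix $S$ is the infinitesimal jackknife covariance, and $t^2$ is the corresponding Wald statistic. Nonsingular linear transformations of the equations do not change $t$, $\rho$ or $\eta$. For $k=2$ and $r=1$ we have $\rho=|W(0)|\,\|A\|/S$, where $A$ is obtained by doubly centering the matrix with off-diagonal entries $H_{\{i,j\}}/\binom n2$ and zero diagonal.
\end{remark}

\subsection{The threshold}

The first theorem is deterministic.

\begin{theorem}\label{conv}
(a) Suppose that $\eta\le1/50$ and $\bar\rho:=(1-8\eta)^{-8}\rho\le\rho_0<3/8$. Then problem (\ref{el}) has a unique solution $u^*$, all iterates exist, and for $m\ge1$,
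\begin{equation}\label{rate}
|u^m-u^*|\le Ct\Lambda^m,\qquad|\ell_m-\ell|\le Ct^2\Lambda^{2m-1}.
\end{equation}
Here $\Lambda=(1-2\bar\rho)^{-1/2}-1<1$, and $C$ depends only on $\rho_0$. The same holds if $W$ is replaced by any constraint function that is twice continuously differentiable on $\B$.

(b) For every $c>0$ there is a constant $C=C(c,k)$ with the following property. If $\ell_1\le c$ and $C\rho\le1/2$, then, whatever the leverage, (\ref{el}) has a unique solution, all iterates exist, and (\ref{rate}) holds with $\Lambda=C\rho$.
\end{theorem}

Part (b) allows gross outliers, at the price of a smaller constant. Our main result is that the constant in (a) is the boundary of tractability. The input is a rational array $(H_I)$, with $k$ and $r$ fixed. Let $\mathcal D(\rho_1,\eta_1)$ be the class of such arrays, of any sample size, with $S$ nonsingular, $\rho\le\rho_1$ and $\eta\le\eta_1$.

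\begin{theorem}\label{main}
Fix $k\ge2$ and a rational critical value $c>0$.

(a) If $\rho_1<3/8$, there is $\eta_1>0$ such that, on $\mathcal D(\rho_1,\eta_1)$, sequential linearization computes $\ell$ to within $2^{-b}$ in time polynomial in $b$ and the input length.

(b) If $\rho_1>3/8$, $\eta_1>0$ and $r=1$, it is NP-hard on $\mathcal D(\rho_1,\eta_1)$ to distinguish $\ell\le c-1/n$ from $\ell\ge c+1/n$.

(c) Let $k\ge3$, $r=1$ and $\rho_1>3/8$, and assume the exponential time hypothesis. There is $\varepsilon>0$ such that, for every $\eta_1>0$, no polynomial-time algorithm computes $\ell$ to within $\varepsilon$ on all arrays in $\mathcal D(\rho_1,\eta_1)$ with $\ell\le c+1$.
\end{theorem}

The exponential time hypothesis asserts that 3-SAT cannot be solved in time subexponential in the number of variables.

\begin{remark}
Parts (b) and (c) are worst-case statements over kernel arrays. The parameter used in (b) is the inner product of two mean vectors, whose dimension grows with $n$. We do not claim that every data set above the threshold is hard, or that the kernels of Example \ref{gini} are.
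\end{remark}

\subsection{Random samples and nuisance parameters}

To cover profiling, we allow a constraint $\Gamma(W(u))=0$, where $H$ takes values in $\R^s$ and $\Gamma$ in $\R^r$. The definitions above are then applied to $\Gamma\circ W$. The estimating equation at the true parameter is the case in which $\Gamma$ is the identity. Put $g(x)=\E H(x,X_2,\dots,X_k)$.

\begin{theorem}\label{random}
Let $X_1,X_2,\dots$ be i.i.d.\ with $\E|H|^2<\infty$. Suppose that $\Gamma$ is twice continuously differentiable near $\E H$, that $\Gamma(\E H)=0$, and that $\Gamma'(\E H)g(X_1)$ has a nonsingular covariance matrix.

(a) We have $\rho=O_p(n^{-1/2})$ and $\eta=o_p(1)$. With probability tending to one, the iterates converge to the unique global optimum. For each fixed $m\ge1$,
\[
\ell_m-\ell=O_p(n^{1/2-m}),\qquad\ell_m\stackrel d\to\chi^2_r,\qquad\ell\stackrel d\to\chi^2_r.
\]

(b) Let $r=s=1$, let $\Gamma$ be the identity, and let $\ell_{\rm JEL}$ be the jackknife empirical log-likelihood ratio. Put $\sigma^2=\E g(X_1)^2$ and $\zeta=\E\{g(X_1)g(X_2)H(X_1,\dots,X_k)\}$. Then
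\[
\sqrt n\,(\ell-\ell_{\rm JEL})\stackrel d\to(k-1)\zeta\sigma^{-3}Z^3,\qquad Z\sim N(0,1).
\]
\end{theorem}

\begin{remark}
Suppose that the kernel is $h_1-h_2\theta$, as in Example \ref{gini}, where $h_2$ is a square matrix with nonsingular mean. Let $\theta=(\alpha^T,\beta^T)^T$, with $\beta$ a nuisance parameter. Take $H=(h_1,h_2)$, and let $\Gamma(w_1,w_2)$ be the $\alpha$-part of $w_2^{-1}w_1$ minus the true value $\alpha_0$. Under the conditions of Theorem \ref{random}, the iteration then computes the exact profile EL at $\alpha_0$ with probability tending to one. No search over $\beta$ is needed.
\end{remark}

\section{Examples}

The first example shows, without any complexity assumption, that the algorithm can fail just above $3/8$.

\begin{example}[Product of two means]
Take two groups of $4N^2$ numbers. In each group, half of the numbers equal $1+2N$ and half equal $1-2N$. Let the kernel be $xy-\theta$ for pairs from different groups and zero otherwise, where $0<\theta<1/4$. This is the construction of Lemma \ref{embed} with $P(z)=(1+z_1)(1+z_2)-\theta$. As $N\to\infty$, we have $\eta\to0$ and $\rho\le(1-\theta)/2+o(1)$. This bound approaches $3/8$ as $\theta\uparrow1/4$.

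On the constraint, $z_1^2+z_2^2=(1+z_1+z_2)^2+1-2\theta$, so $\ell\to1-2\theta$. Every iterate is invariant under exchanging the groups. By (\ref{one}), an invariant feasible point has value at least $2(1-\sqrt\theta)^2+o(1)$, which exceeds $\ell$ by $(1-2\sqrt\theta)^2+o(1)$. For large $N$, the iterates therefore cannot converge to a solution of (\ref{el}).
\end{example}

\begin{example}[Gini index]
Let $X\ge0$ have finite variance and $\sigma>0$. At the true index, $\E g(X)=0$. Since $|x-y|=\int\{1(x\le v)-1(y\le v)\}^2dv$,
\[
\zeta=2\int\big[\E\{g(X)1(X\le v)\}\big]^2dv>0.
\]
For every such distribution, the JEL differs from the exact EL by a term of exact order $n^{-1/2}$. The second step reduces the difference to $O_p(n^{-3/2})$.
\end{example}

\begin{example}[A degenerate kernel]
Let $H=x_1x_2$, $\E X=0$ and $\E X^2=1$, and put $Z_n=n^{-1/2}\sum_iX_i$. The value, gradient norm and Hessian norm of $(n-1)W$ at zero are $Z_n^2-1$, $2|Z_n|$ and $2$, each up to $o_p(1)$. Hence $\rho\stackrel d\to|Z^2-1|/(2Z^2)$, and both sides of the threshold have positive limiting probability.
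\end{example}

\section{Conclusion}

We have shown that, for data with small leverage, the exact EL of a $U$-structure equation passes from polynomial time to worst-case NP-hardness at the nonlinearity index $3/8$. Sequential linearization covers the whole range below this value. For non-degenerate square integrable kernels, random samples lie in that range at the true parameter with probability tending to one. A few repetitions of a JEL-type calculation then give the exact ratio to high accuracy.

Two questions remain open.
\begin{itemize}
\item Theorem \ref{conv}(b) removes the leverage condition but not with the best constant. The threshold at a given leverage is unknown.
\item Our hard data sets have growing dimension. The worst-case complexity for a fixed kernel, such as that of the Gini correlation, is not determined here.
\end{itemize}

\section{Appendix}

The case $t=0$ is trivial, so we assume $t>0$. Constants $C$ may change from line to line. We use the following notation.
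\begin{enumerate}
\item $\varphi(s)=s-\log(1+s)$ and $\Phi(u)=\sum_i\varphi(u_i)$. On $\U$, the objective in (\ref{el}) is $2\Phi$.
\item $\Pi_V$ is the orthogonal projection on a subspace $V$.
\item For a compact interval $\I\subset(-1,\infty)$ containing $0$, $\varphi_\I$ is the $C^2$ function on $\R$ that equals $\varphi$ on $\I$ and is quadratic on either side of $\I$.
\end{enumerate}
The ratio $\varphi(s)/s^2=\int_0^1y(1+sy)^{-1}dy$ is decreasing, and $u_i\le|u|$. Hence
\begin{equation}\label{coercive}
\Phi(u)\ge\varphi(|u|).
\end{equation}

We first analyze the iteration for a uniformly convex objective. Gradients in the next lemma are taken within $\U$.

\begin{lemma}\label{core}
Let $\gamma\ge1$, and let $\Psi$ be a $C^2$ function on $\U$ with $\Psi(0)=0$, $\nabla\Psi(0)=0$ and $\gamma^{-2}I\preceq D^2\Psi\preceq\gamma^2I$. Let $f$ have derivative $J$, with $|f(0)|=t$ and $J(0)J(0)^T=I$. Suppose that $f$ is $C^2$ with $\|D^2f\|\le\kappa$ on $\B_0=\{u\in\U:|u|\le4\gamma^2t/3\}$, and that $\bar\rho=\gamma^8t\kappa\le\rho_0<3/8$. Put $\Lambda=(1-2\bar\rho)^{-1/2}-1$. Let $u^0=0$, and let $u^{m+1}$ minimize $\Psi(v)$ subject to $f(u^m)+J(u^m)(v-u^m)=0$.

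(i) The iterates exist, lie in $\B_0$, and satisfy $2\Psi(u^m)\le(4\gamma t/3)^2$. Moreover,
\begin{equation}\label{kkt}
\nabla\Psi(u^{m+1})+J(u^m)^T\lambda^{m+1}=0,\qquad|\lambda^{m+1}|\le8\gamma^2t/3.
\end{equation}

(ii) The pairs $(u^m,\lambda^m)$ converge to a pair $(u^*,\lambda^*)$ with $f(u^*)=0$ and $\kappa|\lambda^*|<\gamma^{-2}$.

(iii) For $m\ge1$, with $C$ depending only on $\rho_0$ and an upper bound for $\gamma$,
\begin{gather*}
|u^m-u^*|\le Ct\Lambda^m,\qquad|f(u^m)|\le Ct\Lambda^{2m-1},\\
|\Psi(u^m)-\Psi(u^*)+\lambda^{*T}f(u^m)|\le Ct^2\Lambda^{2m}.
\end{gather*}
\end{lemma}

\noindent\textbf{Proof.}
Put
\[
K=\gamma^7\kappa,\qquad\pi(x)=x-Kx^2/2,\qquad R=\frac{2\gamma t}{1+\sqrt{1-2\bar\rho}}.
\]
Then $\pi(R)=\gamma t$, $KR=1-\sqrt{1-2\bar\rho}<1/2$, $\gamma t\le R\le4\gamma t/3$ and $\Lambda=KR/(1-KR)$.

Let $x(u)=\sqrt{2\Psi(u)}$. The Hessian bounds give $|u|\le\gamma x(u)$ and $|\nabla\Psi(u)|\le\gamma x(u)$. In particular, $x(\cdot)$ is $\gamma$-Lipschitz. They also show that, if $v$ minimizes $\Psi$ on an affine space $w+V$, then
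\begin{equation}\label{sc}
\gamma^{-2}|w-v|^2\le2\{\Psi(w)-\Psi(v)\}\le\gamma^2|\Pi_V\nabla\Psi(w)|^2.
\end{equation}

\emph{Step 1: one iteration.} Define the potential
\[
\Omega(u)=\gamma|f(u)|+\pi(x(u)).
\]
Suppose that $x:=x(u)\le R$ and $\Omega(u)\le\pi(R)$, as is true for $u=0$. Then $u\in\B_0$, and the smallest singular value of $J(u)$ is at least $1-\kappa|u|\ge1-Kx>1/2$. So the next iterate $u^+$ exists. Let $V$ be the kernel of $J(u)$ in $\U$, and let $v$ minimize $\Psi$ on $u+V$. Put
\[
y=x(v),\qquad\tau=\sqrt{x^2-y^2},\qquad\nu=\frac{\gamma|f(u)|}{1-Kx},\qquad d=\sqrt{\tau^2+\nu^2}.
\]
By concavity, $\gamma|f(u)|\le\pi(R)-\pi(x)\le(R-x)(1-Kx)$. Hence $d\le x+\nu\le R$.

Let $q\in\U$ be the solution of $J(u)q=-f(u)$ that is orthogonal to $V$. Then $|q|\le\nu/\gamma$, and $u^+$ minimizes $\Psi$ on $v+q+V$. It follows that
\begin{equation}\label{xplus}
x(u^+)\le x(v+q)\le y+\nu\le R,
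\end{equation}
so $u^+\in\B_0$. By (\ref{sc}), $|v-u|\le\gamma\tau$, and orthogonality gives $|v+q-u|\le\gamma d$. Since $\Pi_V\nabla\Psi(v)=\Pi_Vq=0$, a second use of (\ref{sc}) gives
\[
|u^+-v-q|\le\gamma^2\big|\Pi_V\{\nabla\Psi(v+q)-\nabla\Psi(v)-q\}\big|\le\gamma^2(\gamma^2-1)|q|\le(\gamma^3-\gamma)d.
\]
Adding the two bounds and applying Taylor's formula, we obtain
\begin{equation}\label{step}
|u^+-u|\le\gamma^3d,\qquad\gamma|f(u^+)|\le Kd^2/2.
\end{equation}
The function $\pi$ is increasing on $[0,R]$. By (\ref{xplus}) and (\ref{step}),
\begin{align}
\Omega(u)-\Omega(u^+)&\ge\nu(1-Kx)+\pi(x)-\tfrac K2(x^2-y^2+\nu^2)-\pi(y+\nu)\nonumber\\
&=(x-y)\{1-K(x+y+\nu)\}\ \ge\ \frac{1-2KR}{2R}\,\tau^2.\label{descent}
\end{align}
Thus the hypotheses of this step pass to $u^+$, and they hold for all iterates. The Lagrange multipliers satisfy $|\lambda^{m+1}|\le\gamma R/(1-KR)$. This proves (i).

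\emph{Step 2: the rate.} Let $\tau_m,\nu_m,d_m$ be the quantities attached to $u^m$. Summing (\ref{descent}) gives $\sum_m\tau_m^2\le2R^2/(1-2KR)$. By (\ref{step}), $\nu_{m+1}\le Kd_m^2\le d_m/2$. Since $\nu_0\le R$, comparison of partial sums yields
\[
\sum_md_m^2\le\frac{4R^2}{1-2KR}.
\]
Let $V$ now be the kernel of $J(u^{m+1})$. By (\ref{sc}), (\ref{kkt}) and (\ref{step}),
\[
\tau_{m+1}\le\gamma\big|\Pi_V\{J(u^m)-J(u^{m+1})\}^T\lambda^{m+1}\big|\le\frac{\gamma^5\kappa R}{1-KR}\,d_m\le\Lambda d_m.
\]
Also $\nu_{m+1}\le\Lambda d_m^2/R$. Therefore $d_{m+1}\le\Lambda d_m(1+d_m^2/R^2)^{1/2}$, and
\[
d_m\le\gamma t\Lambda^m\exp\{2/(1-2KR)\}.
\]
By (\ref{step}) and $Kt\le\Lambda$, the iterates converge and the first two bounds in (iii) hold. The multipliers converge because $J(u^*)$ has full rank, and $\kappa|\lambda^*|\le\gamma^{-6}\Lambda<\gamma^{-2}$. Finally, $\Psi+\lambda^{*T}f$ has zero gradient at $u^*$, and its Hessian has norm at most $2\gamma^2$ on $\B_0$. This gives the last bound in (iii). \done

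\noindent\textbf{PROOF OF THEOREM \ref{conv}.}
(a) Put $\gamma=(1-8\eta)^{-1}$ and $\I=\{s>-1:|\varphi'(s)|\le8\eta\}$. Since $\varphi''=(1-\varphi')^2$, we have $\gamma^{-2}\le\varphi_\I''\le\gamma^2$. Also $4\gamma^2/3<1.9$, so $\B_0\subset\B$. Apply Lemma \ref{core} to $\Psi(u)=\sum_i\varphi_\I(u_i)$. In coordinates, (\ref{kkt}) reads
\[
\varphi_\I'(u^{m+1}_i)+J_i(u^m)^T\lambda^{m+1}+\mu^{m+1}=0,\qquad i=1,\dots,n,
\]
for a scalar $\mu^{m+1}$. The middle term is at most $4\eta$ in absolute value. The vector $u^{m+1}$ has a nonnegative and a nonpositive coordinate, so $|\mu^{m+1}|\le4\eta$. Consequently $u^{m+1}\in\I^n$. There the gradients of the two convex objectives agree, so these iterates are those of Definition \ref{alg}. Let $\mu^*=\lim\mu^m$.

It remains to show that $u^*$ is the unique global solution. Let $u$ be feasible with $\Phi(u)\le\Phi(u^*)$. Then $\Phi(u)\le2t^2\le\varphi(2t+2t^2)$, so $u\in\B$ by (\ref{coercive}). For $v\in(-1,\infty)^n$ with $|v|\le2t+2t^2$, define
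\[
\mathcal L(v)=\Phi(v)+\lambda^{*T}f(\Pi_\U v)+\mu^*\sum_iv_i.
\]
We have $|\partial_i\mathcal L(v)-\varphi'(v_i)|\le8\eta$. Hence moving a coordinate that lies outside $\I$ to the nearest endpoint of $\I$ decreases $|v|$ and strictly decreases $\mathcal L$. On the part of the ball inside $\I^n$, the function $\mathcal L$ is strictly convex, because $\kappa|\lambda^*|<\gamma^{-2}$, and its gradient vanishes at $u^*$. Thus $u^*$ is the unique minimizer of $\mathcal L$. Since $\mathcal L=\Phi$ at feasible points, $u=u^*$. The bounds (\ref{rate}) follow from Lemma \ref{core}(iii). The polynomial form of $W$ was not used.

For later use, note that the affine space of the first step is at distance $t$ from the origin. Hence
\begin{equation}\label{wald}
\gamma^{-2}t^2\le\ell_1\le\gamma^2t^2,\qquad|u^1|\le\gamma^2t.
\end{equation}

(b) Now let $\I=\{s>-1:2\varphi(s)\le c+1\}$, define $\Psi$ as before, and choose $\gamma=\gamma(c)$ with $\gamma^{-2}\le\varphi''\le\gamma^2$ on $\I$. A polynomial of degree at most $k-2$ that is bounded by one on $[-1,1]$ is bounded by $(2a)^{k-2}$ on $[-a,a]$, for $a\ge1$. Applied along lines through the origin, this inequality of Chebyshev gives $\|D^2f\|\le(2\gamma^2)^{k-2}\kappa$ on $\B_0$. For small $\rho$, Lemma \ref{core} therefore applies, with $\Lambda\le C\rho$.

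Since $\ell_1\le c$, the first iterate of Definition \ref{alg} lies in $\I^n$ and is also the first iterate for $\Psi$. Thus $t\le|u^1|\le\gamma\sqrt c$. By Lemma \ref{core}(iii), $2\Psi(u^m)\le c+C\rho\le c+1$ for small $\rho$. So all iterates and their limit lie in $\I^n$, and the two iterations coincide. A feasible $u$ with $\Phi(u)\le\Phi(u^*)$ lies in $\I^n$, and hence in $\B_0$. On $\B_0$, the function $\Psi+\lambda^{*T}f$ is strictly convex with critical point $u^*$. Therefore $u=u^*$, and (\ref{rate}) follows as before. \done

\begin{remark}
Part (a) extends to the weighted likelihood $\prod_ip_i^{n\omega_i}$ of \cite{SDZ} under the exact constraint, for any positive weights with sum one, data driven or not. Put $a_i=\sqrt{n\omega_i}$ and $np_i=a_i^2+a_iu_i$. Take $\U=\{u:\sum a_iu_i=0\}$ and $\Phi(u)=\sum a_i^2\varphi(u_i/a_i)$. In Definition \ref{index}, use $J_i/a_i$ in the leverage and the radius $2t+2t^2/\min a_i$ for $\B$. The proof is the same, with the conditions $u_i/a_i\in\I$.
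\end{remark}

\noindent\textbf{PROOF OF THEOREM \ref{main}(a).}
Choose a rational $\eta_1\in(0,1/50]$ with $(1-8\eta_1)^{-8}\rho_1<3/8$. The proof of Theorem \ref{conv}(a) uses $\eta$ only as an upper bound, so we may define $\gamma$ and $\Psi$ from $\eta_1$. Since $t^2$ is a rational number of polynomial length, (\ref{rate}) shows that polynomially many exact steps suffice. We must control rounding errors.

The exact iterates have norm at most $\gamma R$. The ball $|u|\le1.05\gamma R$ lies in $\B$, and on it the singular values of $J(u)$ lie in $[0.4,1.6]$. For $u$ in this ball, the next iterate $v$ and its multiplier $\lambda$ have norm at most $Ct$ and solve
\[
\nabla\Psi(v)+J(u)^T\lambda=0,\qquad f(u)+J(u)(v-u)=0.
\]
The derivative of this system in $(v,\lambda)$ has an inverse of norm at most $C$. Its derivative in $u$ has norm at most $\kappa(|\lambda|+|v-u|)\le C$. So $u\mapsto v$ is Lipschitz with an absolute constant $C_0\ge1$. An error $\delta$ in each of $m$ steps causes a total error of at most $mC_0^m\delta$, as long as this is below $0.05t$. Polynomially many bits of precision are therefore enough.

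Each step minimizes a function with condition number at most $\gamma^4$ and piecewise rational gradient over a rational affine space. Projected gradient descent is a strict contraction for this problem, and it reaches the required precision in polynomial time. \done

For the lower bounds we encode a polynomial in a kernel array. Let $N$ be a positive integer. For $j=1,\dots,k$, take a group $\mathcal A_j$ of indices and rational vectors $b_i\in\R^{d_j}$, $i\in\mathcal A_j$, such that
\begin{equation}\label{frame}
\sum_{i\in\mathcal A_j}b_i=0,\qquad\sum_{i\in\mathcal A_j}b_ib_i^T=I,\qquad|b_i|\le1/N.
\end{equation}
We allow $d_j=0$. After adding zero vectors, all groups have the same size $n_0\ge N^2$, and $n=kn_0$. Put $Q_j(z_j)=\sum_{i\in\mathcal A_j}\langle b_i,z_j\rangle^3$. For $z=(z_1,\dots,z_k)$, let
\[
P(z)=\sum_{D\subset\{1,\dots,k\}}P_D\big((z_j)_{j\in D}\big),
\]
where the $P_D$ are rational multilinear forms. Define $H_I=P(n_0b_{i_1},\dots,n_0b_{i_k})$ if $I$ contains one index $i_j$ from each group, and $H_I=0$ otherwise.

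\begin{lemma}\label{embed}
Suppose that $\|P_D\|\le B$ for all $D$, that $|\nabla P(0)|\ge1/B$, and that $P$ has a zero of norm at most $B$. There are $L\ge B$ and $C$, depending only on $B$ and $k$, such that for $N\ge C$,
\[
\eta\le\frac CN,\qquad\rho\le\frac{|P(0)|}{|\nabla P(0)|^2}\sup_{|z|\le L}\|D^2P(z)\|+\frac CN,
\]
and $\ell$ is within $C/N^2$ of
\begin{equation}\label{reduced}
\min\Big\{|z|^2-\frac23\sum_jQ_j(z_j):\ P(z)=0,\ |z|\le L\Big\}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Let $z_j=\sum_{i\in\mathcal A_j}u_ib_i$, and let $\bar u_j$ be the mean of $u$ over $\mathcal A_j$. Up to a positive constant factor,
\[
W(u)=\sum_DP_D\big((z_j)_{j\in D}\big)\prod_{j\notin D}(1+\bar u_j).
\]
The map $u\mapsto z$ has orthonormal rows lying in $\U$, and each form $u\mapsto\bar u_j$ has norm at most $1/N$. So $W(u)-P(z)$ vanishes at zero, and on bounded sets its first two derivatives are $O(1/N)$. On bounded sets we also have $\partial_iW=O(|b_i|+1/n_0)=O(1/N)$. Thus $t=|P(0)|/|\nabla P(0)|+O(1/N)$ is bounded. The bounds on $\eta$ and $\rho$ follow once $L\ge2t+2t^2$.

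Multiplying the weights $1+u_i$ of one group by a positive constant preserves the equation $W=0$. Among such multiples, $\Phi$ is smallest when $\bar u_j=0$. Hence $\ell=\min\{\sum_j\ell^{(j)}(z_j):P(z)=0\}$, where
\[
\ell^{(j)}(z_j)=\inf\Big\{2\sum_{\mathcal A_j}\varphi(u_i):\ \sum_{\mathcal A_j}u_i=0,\ \sum_{\mathcal A_j}u_ib_i=z_j\Big\}.
\]
We claim that, on bounded sets and uniformly in the dimension,
\begin{equation}\label{one}
\ell^{(j)}(z_j)=|z_j|^2-\tfrac23Q_j(z_j)+O(N^{-2}).
\end{equation}
Put $s_i=\langle b_i,z_j\rangle$. Then $\max|s_i|=O(1/N)$, $\sum s_i^2=|z_j|^2$ and $\sum s_i^4=O(N^{-2})$. The feasible choice $u_i=s_i$ gives the upper bound. For the lower bound, use the Fenchel inequality $\varphi(u_i)\ge s_iu_i+s_i+\log(1-s_i)$, together with $\sum s_iu_i=|z_j|^2$.

By (\ref{one}), $\ell\le B^2+1$ for large $N$. By (\ref{coercive}) and $|z|\le|u|$, we have $\sum_j\ell^{(j)}(z_j)\ge2\varphi(|z|)$. We may therefore restrict to $|z|\le L$ whenever $2\varphi(L)>B^2+1$, and (\ref{one}) completes the proof. \done

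\noindent\textbf{PROOF OF THEOREM \ref{main}(b).}
Choose a rational $a>0$ with $a^2<2c$, so close to equality that
\[
\rho_*:=\frac{a^2+c}{4a^2}\in(3/8,\rho_1).
\]
Put $\theta_0=(a^2-c)/2$ and $s_0=(a^2/4-\theta_0)^{1/2}>0$. We reduce from the clique problem. Take a graph with $M\ge1$ edges, no isolated vertices and clique number $\omega$. The question is whether $\omega\ge j$, where $2\le j\le M+1$. Constants below do not depend on the graph, $j$ or $N$.

\emph{The vectors.} Use a coordinate $x_\alpha$ for each vertex, a coordinate $y_{\alpha\beta}$ for each edge, and one more coordinate, labelled $0$. For each edge $\{\alpha,\beta\}$, take the four vectors supported on $x_\alpha,x_\beta,y_{\alpha\beta}$ whose three entries are signs with product one. They sum to zero. Their outer products sum to four times the identity on these coordinates. The cubes of the associated linear forms sum to $24x_\alpha x_\beta y_{\alpha\beta}$.

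Add pairs of opposite coordinate vectors until the sum of all outer products is $4M^2I$. Repeat every vector $N^2$ times and divide it by $2MN$. This is the first group. The second group consists of the negatives of these vectors, and the other groups have dimension zero. Then (\ref{frame}) holds, and
\[
Q_1=-Q_2=Q:=\frac3{M^3N}\sum_{\text{edges}}x_\alpha x_\beta y_{\alpha\beta}.
\]
The theorem of Motzkin and Straus (\cite{MotS}) states that the maximum of $\sum_{\text{edges}}p_\alpha p_\beta$ over probability vectors is $(1-1/\omega)/2$. As in \cite{Nesterov}, apply the Cauchy--Schwarz inequality in $y$, and note that $|y||x|^2$ has maximum $2/\sqrt{27}$ on the unit sphere. This gives
\[
Q^*:=\max_{|v|=1}Q(v)=\frac1{M^3N}\sqrt{\tfrac23(1-1/\omega)}.
\]

\emph{The likelihood.} Let $e$ be $a$ times the unit vector of coordinate $0$. Take
\[
P(z)=\langle e+z_1,e+z_2\rangle-\theta,\qquad\theta=\theta_0-\Delta/2,
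\]
where the rational number $\Delta=O(1/N)$ is chosen below. Then $P(0)=a^2-\theta$, $|\nabla P(0)|^2=2a^2$ and $\|D^2P\|=1$. Write $z_1=(q-e)/2+v$ and $z_2=(q-e)/2-v$. The constraint $P=0$ becomes $|v|^2=|e+q|^2/4-\theta$, and on it
\[
|z|^2=c+\Delta+|q|^2.
\]
Lemma \ref{embed} applies with a constant $B\ge\sqrt{c+1}$. It gives $\rho\le\rho_*+O(1/N)$ and $\eta=O(1/N)$.

The form $Q$ is odd and does not involve coordinate $0$. So the objective in (\ref{reduced}) is
\[
c+\Delta+|q|^2-\tfrac23\{Q(v+q/2)+Q(v-q/2)\}.
\]
On bounded sets $Q$ has Lipschitz constant $O(1/N)$, by (\ref{frame}). On the feasible set of (\ref{reduced}), $|v|^3=s_0^3+O(|q|+1/N)$. The objective is therefore at least
\[
c+\Delta-\tfrac43s_0^3Q^*+|q|^2-C|q|/N-C/N^2,
\]
and $|q|^2-C|q|/N\ge-C^2/(4N^2)$. Taking $q=0$ and $v$ along a maximizer of $Q$ gives a matching upper bound. Hence
\[
\ell=c+\Delta-\Delta_\omega+O(N^{-2}),\qquad\text{where }\ \Delta_i=\frac{4s_0^3}{3M^3N}\sqrt{\tfrac23(1-1/i)}.
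\]

\emph{The gap.} We have $\Delta_j-\Delta_{j-1}\ge1/(CM^5N)$. Choose $\Delta$ within $N^{-2}$ of $(\Delta_j+\Delta_{j-1})/2$, and take $N=C_1M^5$ for a sufficiently large integer constant $C_1$. Then the array lies in $\mathcal D(\rho_1,\eta_1)$. Moreover, $\ell\le c-N^{-2}$ if $\omega\ge j$, and $\ell\ge c+N^{-2}$ otherwise. Since $n\ge N^2$ and the array is constructed in polynomial time, the proof is complete. \done

\noindent\textbf{PROOF OF THEOREM \ref{main}(c).}
For a matrix $A$, let $\|A\|_{2\to4}=\max_{|v|=1}\|Av\|_4$. We use the following result of Barak et al.\ (\cite{BBH}): under the exponential time hypothesis, no polynomial-time algorithm approximates $\|A\|_{2\to4}$ within any constant factor.

Keep $a$, $\theta_0$, $s_0$ and $e$ from the previous proof. Given a nonzero rational matrix $A$, add a zero column for coordinate $0$. For rational $\xi>0$, put
\[
T(z)=\xi\sum_l(Az_1)_l(Az_2)_l(z_3)_l,\qquad P(z)=\langle e+z_1,e+z_2\rangle-\theta_0+T(z).
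\]
By the Cauchy--Schwarz inequality, $\delta:=\|T\|=\xi\|A\|_{2\to4}^2$. In each of the first three groups, take the signed coordinate vectors divided by $2N$, each repeated $2N^2$ times. Any other group has dimension zero. Then (\ref{frame}) holds and every $Q_j$ vanishes.

Let $\ell_0=\min\{|z|^2:P(z)=0\}$. We claim that, if $\delta^2s_0^2\le1/3$,
\begin{equation}\label{sandwich}
s_0^4\delta^2/2\le c-\ell_0\le c^2\delta^2/4.
\end{equation}
On the constraint,
\[
|z|^2=c+|e+z_1+z_2|^2+|z_3|^2+2T(z).
\]
Take $z_1=-e/2+v$ and $z_2=-e/2-v$, with $v$ along a maximizer for $\|A\|_{2\to4}$ and $|v|^2=s_0^2/(1+\delta^2s_0^2)$. Take $z_3$ of length $\delta s_0^2$ in the direction of $((Av)_l^2)_l$. This point is feasible, and its squared norm is
\[
c+\delta^2s_0^4-\frac{2\delta^2s_0^4}{1+\delta^2s_0^2}\le c-\delta^2s_0^4/2.
\]
It follows that $|z_1||z_2|\le c/2$ at a minimizer. There $|z_3|^2+2T(z)\ge-\delta^2|z_1|^2|z_2|^2\ge-c^2\delta^2/4$. This proves (\ref{sandwich}).

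For $\delta\le1$, Lemma \ref{embed} applies with a constant $B\ge\sqrt c$, and $\|D^2P\|\le1+C\delta$ on $|z|\le L$. Choose a rational $\delta_0\in(0,1]$ with $\delta_0^2s_0^2\le1/3$, $s_0^4\delta_0^2\le40$ and $\rho_*(1+C\delta_0)<\rho_1$. Put $\varepsilon=s_0^4\delta_0^2/40$. Given $\eta_1$, fix a sufficiently large constant $N$. Whenever $\delta\le\delta_0$, the array then lies in $\mathcal D(\rho_1,\eta_1)$, and $|\ell-\ell_0|\le\varepsilon$. In particular, $\ell\le c+1$.

Suppose that a polynomial-time algorithm returns $\hat\ell$ with $|\hat\ell-\ell|\le\varepsilon$ on such arrays. Start with $\xi=\delta_0/(2\sum_{l,i}A_{li}^2)$. Then $\delta\le\delta_0/2$, and $\delta$ is at least $\delta_0/2$ divided by the number of rows of $A$. Double $\xi$ until $\hat\ell\le c-3\varepsilon$. By (\ref{sandwich}), this happens at the latest when $\delta$ first lies in $[\delta_0/2,\delta_0]$, so after logarithmically many doublings. When it happens, $c-\ell_0\ge\varepsilon$, and hence $2\sqrt\varepsilon/c\le\delta\le\delta_0$. The final $\xi$ thus determines $\|A\|_{2\to4}$ within a constant factor, contrary to \cite{BBH}. \done

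\noindent\textbf{PROOF OF THEOREM \ref{random}.}
(a) Let $M^2$ be the average of $|H_I|^2$ over all $I$, and let $M_i^2$ be its average over the sets containing $i$. Fix $L$. If $|u|\le L\le\sqrt n$, the vector $(1+u_i)_i$ has norm at most $2\sqrt n$. The Cauchy--Schwarz inequality then bounds the derivatives of $W$ on $\R^n$:
\begin{equation}\label{deriv}
\|D^jW(u)\|\le CMn^{-j/2}\quad(j\ge1),\qquad|\partial_iW(u)|\le CM_i/n.
\end{equation}
Clearly $M=O_p(1)$. Each $M_i^2$ is an average of copies of $|H|^2$, so these variables are uniformly integrable. For every $\epsilon>0$,
\[
\mathbb P\big(\max_iM_i^2>\epsilon n\big)\le\epsilon^{-1}\E\{M_1^2\,1(M_1^2>\epsilon n)\}\to0.
\]
By (\ref{deriv}), $W(u)\to\E H$ in probability, uniformly on $|u|\le L$. The chain rule shows that, on this ball, $\Gamma\circ W$ has second derivative $O_p(1/n)$ and partial derivatives that are uniformly $o_p(n^{-1/2})$.

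Let $\bar H_i$ be the average of $H_I$ over the sets containing $i$. Then $n\partial_iW(0)=k\bar H_i$. Given $X_i$, the average $\bar H_i$ is a $U$-statistic with mean $g(X_i)$, so
\begin{equation}\label{proj}
\E|\bar H_i-g(X_i)|^2=O(1/n).
\end{equation}
The law of large numbers now gives $nS\to k^2\,\mathrm{cov}\{\Gamma'(\E H)g(X_1)\}$ in probability. Hoeffding's central limit theorem (\cite{Hoeffding}) and the delta method give $t^2\stackrel d\to\chi^2_r$. The radius of $\B$ is therefore $O_p(1)$, and the bounds above yield $\rho=O_p(n^{-1/2})$ and $\eta=o_p(1)$. Theorem \ref{conv}(a) applies with probability tending to one, with $\Lambda=O_p(n^{-1/2})$ and $\gamma=1+o_p(1)$. The assertions follow from (\ref{rate}) and (\ref{wald}).

(b) By (\ref{pseudo}), the JEL constraint is $\frac{n-k}{n-1}f(0)+J(0)v=0$. The proof of Theorem \ref{conv}(a), applied to this affine constraint with the same $\Psi$, shows that $\ell_{\rm JEL}$ is the minimum of $2\Psi$ on it. This affine space is a translate of that of the first step by a vector of length $O_p(1/n)$. Since $\sqrt{2\Psi}$ is $\gamma$-Lipschitz, $\ell_{\rm JEL}-\ell_1=O_p(1/n)$. Lemma \ref{core}(iii) gives
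\[
\ell-\ell_1=2\lambda^*f(u^1)+O_p(1/n).
\]
Write $Z_n=f(0)$, which converges in distribution to $Z$. The point nearest the origin on the affine space of the first step is $-Z_nJ(0)^T$. By (\ref{wald}) and Pythagoras' theorem, $u^1=-Z_nJ(0)^T+o_p(1)$ in norm. Since $\nabla\Psi(u^*)=u^1+o_p(1)$ and $J(u^*)=J(0)+o_p(1)$, the limit of (\ref{kkt}) gives $\lambda^*=Z_n+o_p(1)$.

By (\ref{proj}), $J(0)^T=w+o_p(1)$ in norm, where $w_i=g(X_i)/(\sigma\sqrt n)$. The linear part of $f$ vanishes at $u^1$, so Taylor's formula and (\ref{deriv}) give
\[
f(u^1)=\tfrac12Z_n^2S^{-1/2}D^2W(0)[w,w]+o_p(n^{-1/2}).
\]
The function $g(x_1)g(x_2)H(x_1,\dots,x_k)$ is integrable, by the Cauchy--Schwarz inequality. The law of large numbers for $U$-statistics gives $nD^2W(0)[w,w]\to k(k-1)\zeta/\sigma^2$ in probability. As $nS\to k^2\sigma^2$, we conclude that
\[
\sqrt n\,(\ell-\ell_{\rm JEL})=(k-1)\zeta\sigma^{-3}Z_n^3+o_p(1).
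\]
This proves (b). \done

\begin{thebibliography}{99}
\small
\bibitem{BBH} Barak, B., Brand\~ao, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. \emph{Proc. 44th ACM Symposium on Theory of Computing}, 307--326.
\bibitem{Bertail} Bertail, P. (2006). Empirical likelihood in some semiparametric models. \emph{Bernoulli} 12, 299--331.
\bibitem{DGN} Duchi, J., Glynn, P. and Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res.} 46, 946--969.
\bibitem{HL} Hasofer, A. and Lind, N. (1974). Exact and invariant second-moment code format. \emph{J. Eng. Mech. Div.} 100, 111--121.
\bibitem{Hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem{JYZ} Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. \emph{J. Amer. Statist. Assoc.} 104, 1224--1232.
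\bibitem{LXZ} Li, Z., Xu, J. and Zhou, W. (2016). On nonsmooth estimating functions via jackknife empirical likelihood. \emph{Scand. J. Statist.} 43, 49--69.
\bibitem{MS} Mor\'e, J. and Sorensen, D. (1983). Computing a trust region step. \emph{SIAM J. Sci. Statist. Comput.} 4, 553--572.
\bibitem{MotS} Motzkin, T. and Straus, E. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540.
\bibitem{Namkoong} Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.
\bibitem{Nesterov} Nesterov, Yu. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.
\bibitem{Ortega} Ortega, J. (1968). The Newton--Kantorovich theorem. \emph{Amer. Math. Monthly} 75, 658--660.
\bibitem{Owen88} Owen, A. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
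\bibitem{Owen90} Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
\bibitem{Polyak} Polyak, B. (2001). Convexity of nonlinear image of a small ball with applications to optimization. \emph{Set-Valued Anal.} 9, 159--168.
\bibitem{RF} Rackwitz, R. and Fiessler, B. (1978). Structural reliability under combined random load sequences. \emph{Computers and Structures} 9, 489--494.
\bibitem{SDZ} Sang, Y., Dang, X. and Zhao, Y. (2019). Depth-based weighted jackknife empirical likelihood for non-smooth $U$-structure equations. arXiv:1906.06742.
\bibitem{WDB} Wood, A., Do, K.-A. and Broom, B. (1996). Sequential linearization of empirical likelihood constraints with application to $U$-statistics. \emph{J. Comput. Graph. Statist.} 5, 365--385.
\end{thebibliography}

\end{document}
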